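# The Hardness of Recovering Decision Tree Metafeatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifelong learning works when tasks are assembled from shared parts, and one would like the learner to tell us what those parts are. Balcan, Blum and Nagarajan gave a feature-efficient lifelong learner for depth-$d$ decision trees built from $K$ unknown "metafeatures". Their learner stores $Kd$ trees without recovering the metafeatures, and they asked how hard recovery is. We show that the best achievable approximation ratio is $2^{\tilde\Theta(\sqrt d)}$. Even when all targets are given explicitly, it is NP-hard to express them using $2^{c\sqrt d}K$ metafeatures, for a constant $c>0$. In the other direction, we give a randomized algorithm that uses $2^{O(\sqrt{d\log d})}K$ metafeatures and runs in polynomial time for each fixed $d$. Finally, for decision lists, exact recovery is NP-hard already at depth three, but an $O(\log d)$ approximation is possible in polynomial time.

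## 1 Introduction

Learning systems often face many tasks that have components in common. Diagnostic procedures for related diseases, for example, may share whole sequences of tests. A learner that notices these components can solve later tasks more cheaply. The components are also of interest in themselves, since a short list of them explains how the tasks are related.

Balcan, Blum and Nagarajan [3] study this situation for decision trees. Each of $m$ targets, of depth at most $d$ over $N$ features, is formed by joining incomplete trees from an unknown set of $K$ *metafeatures*. With $S$ examples per task, their protocol makes $O(S(KN+mKd))$ feature evaluations and stores at most $Kd$ trees. Whenever it learns a target from scratch, one more true metafeature becomes a prefix of a stored tree. However, it never determines which prefixes these are. One of the open questions in [3] is to characterize the hardness of recovering the metafeatures, for both trees and lists.

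In this work, we determine how far their guarantee can be strengthened in this direction. We hand the learner all the targets, and accept any small set of metafeatures that expresses them. Given the bound of $Kd$, one might expect $K\cdot\mathrm{poly}(d)$ metafeatures to be within reach. We show that they are not. The right overhead is exponential in about $\sqrt d$.

In Section 3, we present our algorithms. For trees, we improve the trivial ratio of $2^d$ to $2^{O(\sqrt{d\log d})}$, independently of $K$, $N$ and $m$ (Theorem 1). For lists we obtain a ratio of $O(\log d)$ (Theorem 6).

In Section 4, we prove our main result, a lower bound of $2^{\Omega(\sqrt d)}$ on the ratio for trees (Theorem 7). The proof builds AND and OR gates out of families of decision trees. The bound extends to depth $O(\log N)$, the regime of shallow, bushy trees emphasized in [3]. It applies to any efficient lifelong learner, however many features that learner evaluates (Corollary 11).

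Table 1 summarizes the results.

| Targets | Hard to approximate within | Ratio achieved | Running time |
|---|---|---|---|
| Trees of large fixed depth $d$ | $2^{\Omega(\sqrt d)}$ | $2^{O(\sqrt{d\log d})}$ | polynomial |
| Trees of depth $O(\log n)$ | $2^{\Omega(\sqrt{\log n})}$ | $2^{O(\sqrt{\log n\log\log n})}$ | quasi-polynomial |
| Lists of depth $d\ge3$ | $1+\epsilon$ for some $\epsilon>0$ | $O(\log d)$ | polynomial |
| Trees with fixed $K$ | not applicable | exact | polynomial |

*Table 1: Bounds for metafeature recovery. Here $n$ is the total size of the targets. Each lower bound assumes that NP has no randomized algorithms with the running time in its row.*

### 1.1 Related Work

Balcan, Blum and Vempala [4] study metafeatures for conjunctions, where recovery is NP-hard, and obtain algorithms under an anchor-variable assumption. Later work such as [5] concerns the sample complexity of learning shared linear and nonlinear features. Hardness results for properly learning a single decision tree [12] address a different difficulty, since our trees are already known.

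The closest work is on words. The smallest number of words whose concatenations include a given finite set is called its *combinatorial rank* (see [6]). Néraud [15] proved that computing it is NP-hard. Hermelin, Rawitz, Rizzi and Vialette [10] study a weighted version, prove hardness of approximation, and give algorithms whose ratios are polynomial in the word length. Our hardness result for lists is in the spirit of these results, and we include it because a decision list may not repeat a variable. Karhumäki and Mantaci [11] extend notions of rank to trees and prove defect theorems for them. We know of no earlier superconstant hardness for the unweighted problem on trees, and of no ratio subexponential in the depth.

We borrow several ideas. Our reduction uses the familiar view of label cover as a monotone formula [1, 7]. The new ingredient is the simulation of such a formula by trees. Our tree algorithm is analyzed through congruence closure [14], and Lemma 4 adapts the halving argument that bounds the recursive teaching dimension [8]. Our list algorithm uses random search trees [17] to parse all occurrences of a sublist consistently, in the spirit of [13].

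## 2 Preliminaries

We use the model of [3]. A metafeature is a decision tree in which some leaves may be empty. The class $\mathbb{DT}(\mathcal F)$ consists of the decision trees that can be built from a member of $\mathcal F$ by repeatedly labeling an empty leaf or affixing a member of $\mathcal F$ there. No target repeats a variable along a path.

Since leaf labels can be supplied for free, we erase them from both targets and metafeatures. A *tree* is then either the empty leaf $\bot$ or has the form $x(t_0,t_1)$, where $x$ is a variable and $t_0,t_1$ are trees, called its children. A *stump* is a tree $x(\bot,\bot)$. The depth of a tree is the largest number of internal nodes on a root-to-leaf path. We identify a node with its sequence of left and right turns from the root. The *subtree* $t|_p$ consists of node $p$ and all its descendants.

A *tiling* of $t$ by $\mathcal F$ partitions the internal nodes of $t$ into connected *tiles*, each a copy of a member of $\mathcal F$. The tile containing the root is the *top tile*. We regard $\bot$ as tiled. A target lies in $\mathbb{DT}(\mathcal F)$ exactly when $\mathcal F$ tiles it.

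**Problem Setup 1 (Metafeature recovery).** We are given targets $g^{(1)},\dots,g^{(m)}$ of depth at most $d$ over $N$ variables, with $n$ internal nodes in total. We must output a set $\tilde{\mathcal F}$ that tiles every target. We write $\mathrm{OPT}$ for the smallest size of such a set, and call $|\tilde{\mathcal F}|/\mathrm{OPT}$ the *ratio* achieved.

Logarithms are to base two, and quasi-polynomial time means time $2^{\mathrm{polylog}(n)}$.

## 3 Decision Trees

A simple solution is to output one stump for each variable that occurs in a target. Each such variable occurs in some member of an optimal solution, so the ratio is less than $2^d$. We can do much better.

**Theorem 1.** *For $d\ge2$, there is a randomized algorithm that runs in time $n^{O(\sqrt d)}$ and always outputs a set that tiles the targets. With probability at least $1/2$, this set has size at most $2^{O(\sqrt{d\log d})}\,\mathrm{OPT}$.*

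The intuition is as follows. Suppose we collect many more than $\mathrm{OPT}$ trees, a fair fraction of which are tiled by the unknown metafeatures. Many of them must share a top tile, and two trees with the same top tile differ only inside tiled subtrees. By comparing the trees, we can therefore sample a deeper tiled subtree, losing a factor of $\mathrm{poly}(d)$ in probability. Repeating this leads to a tiled stump, which must be a true metafeature. To limit the number of repetitions, we make each one descend $b$ layers, at a one-time cost of $2^b$.

**Layers and levels.** Fix $K\ge\mathrm{OPT}$ and set
$$b=\lceil\sqrt{d\log d}\,\rceil,\qquad h=\lceil d/b\rceil,\qquad k=d2^bK,\qquad \lambda=3d^2,\qquad M=4k(2\lambda)^h.$$
A node of a target is in *layer* $i$ if it has $i$ proper ancestors. We rename a variable $x$ in layer $i$ as $(x,i)$. Any solution for the renamed targets gives one for the original targets by forgetting the layers. Until the end of the proof of Theorem 1, all trees use renamed variables, with layers increasing by one along each edge and never exceeding $d-1$.

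Call $0,b,\dots,(h-1)b$ the *boundary layers*. A nonempty tree has *level* $j<h$ if it is rooted in layer $jb$. It has level $h$ if it is a stump in a non-boundary layer. Other trees have no level.

The renamed targets can be tiled by a set $\mathcal F^*$ of at most $k$ trees, each of which has a level. Indeed, renaming turns each member of an optimal solution into at most $d$ trees. If one of these is rooted in a non-boundary layer, replace its nodes above the next boundary layer by stumps, and keep its subtrees rooted in that layer. If there is no next boundary layer, replace all its nodes by stumps. Either way we get fewer than $2^b$ parts. The set $\mathcal F^*$ is used only in the analysis.

**The representation.** The algorithm maintains sets $P_0,\dots,P_h$, where $P_j$ contains trees of level $j$. For $j<h$, let $B_j$ be the set of variables that occur in at least $2^d$ members of $P_j$. Each tree has fewer than $2^d$ variables, so $|B_j|\le|P_j|$. These sets determine two others:

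- $\tilde{\mathcal F}$ consists of the members of all the $P_j$, together with a stump for each variable in any $B_j$.
- $\mathcal R$ consists of the members of all the $P_j$, together with, for each $j<h$, all level-$j$ trees whose variables lie in $B_j$.

Membership in $\mathcal R$ is easy to test, and $\tilde{\mathcal F}$ tiles every member of $\mathcal R$.

The *residue* of a tree is obtained by erasing members of $\mathcal R$ from the bottom up. Formally, $\mathrm{res}(\bot)=\bot$. For $t=x(t_0,t_1)$, let $t'=x(\mathrm{res}(t_0),\mathrm{res}(t_1))$. Then $\mathrm{res}(t)$ is $\bot$ if $t'\in\mathcal R$, and is $t'$ otherwise. If $\mathrm{res}(t)=\bot$, then $\tilde{\mathcal F}$ tiles $t$. Call a tree *irreducible* if none of its subtrees, including itself, is in $\mathcal R$. Every residue is irreducible.

**Algorithm 1: Recovering decision tree metafeatures**

*Main loop.* Start with every $P_j$ empty. Repeat $M$ times: call $\mathsf{Request}(h)$, and add the returned tree, if any, to $P_h$.

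$\mathsf{Request}(0)$:

1. If every target has residue $\bot$, halt the whole algorithm and output $\tilde{\mathcal F}$.
2. Otherwise return a nonempty residue of a target.

$\mathsf{Request}(j+1)$, for $0\le j<h$:

1. For $i=1,\dots,M$, let $w_i\leftarrow\mathsf{Request}(j)$, and add $w_i$ to $P_j$ if it has level $j$.
2. For each $i$, define a set $C_i$. If $w_i$ has level $j$, it is the set $C(w_i)$ of Lemma 3. If $w_i$ has a greater level, it is $\{w_i\}$. If nothing was returned, it is empty.
3. Reset $P_j$ to be empty.
4. Choose $i$ uniformly, and return a uniform member of $C_i$, or nothing if $C_i$ is empty.

A call to $\mathsf{Request}(j)$ always begins with $P_0,\dots,P_{j-1}$ empty, and it restores the state unless it halts. Any tree it returns has level at least $j$ and is irreducible. The latter holds because subtrees of irreducible trees are irreducible, and resetting $P_j$ only shrinks $\mathcal R$.

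**Null trees.** To analyze the algorithm, we consider what could be erased using $\mathcal F^*$ and the current $\mathcal R$ together. We make three definitions by induction, starting from the deepest layer.

- Two nonempty trees are *similar*, written $t\simeq t'$, if they have the same root variable, equivalent left children and equivalent right children.
- A tree is *null* if it is $\bot$ or is similar to a member of $\mathcal F^*\cup\mathcal R$.
- Two trees are *equivalent* if they are similar or are both null.

By the same induction, both relations are equivalence relations, and a tree equivalent to a null tree is null. We use four consequences of the definitions.

**(a)** *The residue of every target is null.* A nonempty tree tiled by $\mathcal F^*$ is similar to its top tile, because the subtrees hanging from that tile are null by induction. So the targets are null. Induction on the definition of the residue shows that $\mathrm{res}(t)$ is equivalent to $t$.

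**(b)** *A null tree rooted in a non-boundary layer has null children, and a level-$h$ tree is null exactly when it lies in $\mathcal F^*\cup P_h$.* This is because all members of $\mathcal F^*\cup\mathcal R$ rooted in such layers are stumps.

**(c)** *Let $t\simeq t'$, and let $p$ be an internal node of $t$. If no non-root node on the path to $p$, including $p$, has a null subtree in $t$, then $t'$ has the same variable at $p$.* At each step down the path the two subtrees are equivalent and not null, so they are similar.

**(d)** *For $j<h$, changing $P_j$ does not affect similarity among level-$j$ trees. Nor does it affect which trees rooted below layer $jb$, or of level $h$, are null.* Only members of $\mathcal R$ rooted in layer $jb$ change, and (b) covers level $h$.

We say that a call to $\mathsf{Request}$ *succeeds* if the algorithm halts during the call or the call returns a null tree.

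**Lemma 2.** *From any state in which $P_0,\dots,P_{j-1}$ are empty, $\mathsf{Request}(j)$ succeeds with probability at least $\delta_j=(2\lambda)^{-j}$.*

*Proof.* For $j=0$ this is (a). Assume the claim for $j<h$, and consider $\mathsf{Request}(j+1)$. Let $X$ count the indices $i\le M$ such that the $i$th inner call succeeds or the algorithm has already halted. Then $\mathbb E[X]\ge M\delta_j$.

If Step 1 finishes without halting, then at least $X-k$ of the sets $C_i$ contain a null tree, by Lemma 3 below and (d). These trees remain null after Step 3, again by (d). Each set has size at most $\lambda$, so conditioned on the outcome of Step 1, the call succeeds with probability at least $(X-k)/(M\lambda)$. This bound also holds if the algorithm halts in Step 1. Taking expectations, and using $k/M=\delta_h/4$, the success probability is at least
$$\frac{\delta_j-k/M}{\lambda}\ \ge\ \frac{\delta_j}{2\lambda}.\qquad\square$$

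**Lemma 3.** *After Step 1 of $\mathsf{Request}(j+1)$, we can compute in polynomial time a set $C(w)$ for each $w\in P_j$, with the following properties.*

1. *$C(w)$ consists of at most $\lambda$ proper subtrees of members of $P_j$, each of level greater than $j$.*
2. *Call $w$* good *if it was null when it was returned, and* useful *if $C(w)$ contains a null tree. The number of useful trees is at least the number of good trees minus $k$.*

*Proof.* Order the variables by the time at which they entered $B_j$ during Step 1. Put those that never entered last, and break ties by index. The *key* of $w$ is the last of its variables in this order.

When $w$ was returned it was not in $\mathcal R$. So it was a new member of $P_j$, and one of its variables was outside $B_j$. Hence its key was outside $B_j$ at that time. Applying this to the latest tree with a given key shows that at most $2^d$ members of $P_j$ have that key.

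Apply Lemma 4 below to each group of trees with a common key, obtaining sets $A(w)$. Choose a path in $w$ from the root to an occurrence of its key, and add to $A(w)$ the subtrees at the non-root nodes of this path. Finally, replace each tree in $A(w)$ by a nonempty child, repeatedly, until it has a level. This is possible because a tree without a level is not a stump, and by (b) it preserves nullity. The result is $C(w)$, which has size at most $2d^2+d\le\lambda$.

Suppose that $w$ is not useful. By (c),
$$\text{every tree similar to } w \text{ contains the key of } w. \tag{1}$$
If two distinct members of $P_j$ were similar and neither was useful, each would contain the other's key. Their keys would then be equal, contradicting Lemma 4. So each similarity class of $P_j$ has at most one member that is not useful.

A class can therefore have more good members than useful ones only if all its members are good and exactly one, say $w$, is not useful. Consider such a class. When its first member was returned, that member was similar to some $f\in\mathcal F^*\cup\mathcal R$ of level $j$. The tree $f$ was not in $P_j$, since no member of the class had yet been added. Nor did all its variables lie in $B_j$: by (1) it contains the key of $w$, which had not yet entered $B_j$. Hence $f\in\mathcal F^*$. Different classes give different trees $f$, so there are at most $k$ such classes, each with a deficit of one. $\square$

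**Lemma 4.** *Let $G$ be a set of at most $2^d$ nonempty trees rooted in the same layer. From $G$ alone, we can compute in polynomial time sets $A(w)$, for $w\in G$, each consisting of at most $2d^2$ nonempty proper subtrees of members of $G$. Whenever $w,w'\in G$ are distinct and similar, $A(w)\cup A(w')$ contains a null tree.*

*Proof.* Write each tree as a string in preorder, including the symbols $\bot$. For a node $p$ of $w$, internal or not, let $G(w,p)$ be the set of members of $G$ whose strings agree with that of $w$ strictly before $p$. In each of them, the next symbol belongs to node $p$.

Call a non-root node $p$ *light* for $w$ if at most half of the trees $u\in G(w,p)$ have $u|_p=w|_p$. For each light $p$, put $w|_p$ in $A(w)$. If some value of $u|_p$ is taken by more than half of $G(w,p)$, put that value in $A(w)$ too. Discard $\bot$.

If $p$ is light, then $|G(w,p)|\ge2$, and $|G(w,p')|\le|G(w,p)|/2$ for every later node $p'$ in the same layer. So each layer has at most $d$ light nodes. The non-root nodes occupy at most $d$ layers, which gives $|A(w)|\le2d^2$.

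Now let $w\simeq w'$ be distinct. Start at the root, and as long as the two current subtrees are similar, move to the first child at which they differ. At each visited node $p$, the subtrees $w|_p$ and $w'|_p$ are distinct and equivalent, and $G(w,p)=G(w',p)$. We stop at a non-root node $p$ where they are not similar, so both are null. At least one is nonempty, say $w|_p$. If $p$ is light for $w$, then $w|_p\in A(w)$. Otherwise $w|_p$ is the majority value, so $p$ is light for $w'$ and $w|_p\in A(w')$. $\square$

*Proof of Theorem 1.* By (b), a null irreducible tree of level $h$ belongs to $\mathcal F^*\setminus P_h$. So at most $k$ calls in the main loop can succeed without halting. If the loop ran indefinitely, Lemma 2 would bound the expected number of calls until halting by $(k+1)/\delta_h\le M/2$. By Markov's inequality, the algorithm halts with an output within $M$ calls with probability at least $1/2$. Each $P_j$ has at most $M$ members, so
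$$|\tilde{\mathcal F}|\le(2h+1)M=(2h+1)\cdot4d\,2^b\,(6d^2)^h\,K=2^{O(\sqrt{d\log d})}K.$$

We run the algorithm for each $K$ such that $M\le n$, and return the smallest solution found, including the solution that uses only stumps. If $M>n$ for $K=\mathrm{OPT}$, then the stumps already meet the bound. Each run takes time $M^{h+1}\mathrm{poly}(n)=n^{O(\sqrt d)}$. $\square$

**Exact recovery for small $K$.** The usual reduction to a suffix code (see [6, 11]) shows that recovery is hard only when $K$ grows.

**Theorem 5.** *If $\mathrm{OPT}\le K$, then a solution of size at most $K$ can be found in time $n^{K+O(1)}$.*

*Proof.* Among solutions of size at most $K$, let $\mathcal F$ have the fewest nodes in total. No member is a proper subtree of another, since we could erase it from the larger one.

In any tree tiled by $\mathcal F$, a subtree equal to some $f\in\mathcal F$ is itself a tile. Indeed, if any tile were rooted strictly inside it, a deepest such tile would be a proper subtree of $f$. So $f$ is a subtree of a single tile, and must equal that tile.

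Now guess a subtree of a target that belongs to $\mathcal F$. A deepest tile is one. Erase subtrees equal to any guessed tree for as long as possible, and repeat on what remains. Every erasure removes a tile, so the remainder is still tiled by $\mathcal F$, and the next correct guess is a new member. After at most $K$ correct guesses nothing remains. Conversely, any sequence of guesses that erases everything is a solution. There are at most $n$ choices for each guess, and we try them all. $\square$

### 3.1 Decision Lists

In a decision list the internal nodes form a path, so every tile is a contiguous sublist. Such a tile meets the rest of the target in at most two places, whereas a tile of a tree may meet it in exponentially many. This makes a far smaller ratio possible. Let $H_d=1+\frac12+\dots+\frac1d$.

**Theorem 6.** *For decision lists, a randomized polynomial-time algorithm finds a solution of expected size at most $4H_d\cdot\mathrm{OPT}$.*

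*Proof.* Order the variables uniformly at random. We split a list of length at least two into its smallest variable, the part before it and the part after it, omitting empty parts. Call the lists obtained from the targets by recursive splitting, including the targets, *blocks*. Form a directed graph whose vertices are the $O(n)$ distinct blocks, with arcs from each block to its parts.

Using a minimum vertex cut, find a smallest set of blocks that meets every path from a target to a block of length one, endpoints included. This set tiles each target: split recursively and stop at members of the set.

To bound its size, take $f$ in an optimal solution. A *record* of $f$ is a variable smaller than all those before it in $f$, or smaller than all those after it. The expected number of records is at most $2H_d$. Let $X_f$ consist of the records, as lists of length one, and the maximal runs of non-records. Both ends of $f$ are records, so $\mathbb E|X_f|\le4H_d$.

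Every variable in a run is larger than both records adjacent to that run. Consider an occurrence of $f$ in a target. A block that strictly contains the run also contains one of these two records, so it is not split at a variable of the run. The run therefore stays whole until it becomes a block itself. Each position of each target lies in an occurrence of some $f$, so $\bigcup_fX_f$ meets all the required paths. $\square$

## 4 Lower bounds

We now show that the exponent in Theorem 1 is optimal up to a factor of $O(\sqrt{\log d})$.

**Theorem 7.** *There is a constant $c>0$ such that the following hold.*

1. *For every sufficiently large fixed $d$, given targets of depth at most $d$ and an integer $K$, it is NP-hard to distinguish $\mathrm{OPT}\le K$ from $\mathrm{OPT}>2^{c\sqrt d}K$.*
2. *Unless NP has randomized quasi-polynomial-time algorithms, no such algorithm achieves ratio $2^{c\sqrt{\log n}}$, even on targets of depth $O(\log N)$.*

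Our idea is to simulate a monotone formula. Each wire carries a family of trees, and the wire is true when the whole family is tiled. Passing truth through a gate costs few metafeatures, while making a false gate true costs many. Each gate adds $O(\ell)$ to the depth, and a formula with $O(\ell)$ levels creates a gap of $2^{\Omega(\ell)}$. This is where the square root comes from.

**Bundles and gates.** Let $q$ be a power of two and $Z=q^2$. A *bundle* is a sequence of $Z$ trees, indexed by the integers modulo $Z$. An *input* is a bundle of $Z$ stumps on $Z$ fresh variables.

A *gate* combines two bundles $L$ and $R$. Its *skeleton* is a complete binary tree of $2Z-1$ internal nodes, each with its own fresh variable. Let $v_0,\dots,v_{Z-1}$ be the lowest internal nodes. For a pair of shifts $(\alpha,\beta)$, let $W_{\alpha,\beta}$ be the skeleton with
$$L_{i+\alpha}\text{ as the left child of }v_i\quad\text{and}\quad R_{i+\beta}\text{ as the right child of }v_i,\qquad\text{for every } i.$$
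The output of the gate is the following bundle, indexed in any order:

- for an AND gate, the $Z$ trees $W_{\alpha,\alpha}$;
- for an OR gate, the $q^2$ trees $W_{\alpha,\beta}$ with $0\le\alpha,\beta<q$.

**Lemma 8.** *If all trees of $L$ and $R$ are tiled, then one more metafeature suffices to tile the output of an AND gate. If all trees of at least one of $L$ and $R$ are tiled, then $q$ more metafeatures suffice to tile the output of an OR gate.*

*Proof.* For an AND gate, add the skeleton. For an OR gate, suppose that $L$ is tiled. For each $\beta<q$, add the skeleton in which every $v_i$ has an empty left child and has $R_{i+\beta}$ as its right child. The case of $R$ is symmetric. $\square$

For the converse, it is not enough to know that the trees on a false wire are untiled. They must also remain distinguishable after tiled subtrees are removed. Fix an arbitrary set $\tilde{\mathcal F}$. Recursively, call two trees *compatible* if both are tiled by $\tilde{\mathcal F}$, or if they have the same root variable, compatible left children and compatible right children. Induction upward from the leaves of $f$ gives the following fact:
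$$\text{if } t,t' \text{ have tilings with the same top tile } f,\text{ then } t|_p,\ t'|_p \text{ are compatible for every node } p \text{ of } f. \tag{2}$$
Here $p$ may be a leaf of $f$.

A member of a bundle is *isolated* if it is not tiled and is compatible with no other member. A bundle is *intact* if more than $Z/2$ of its members are isolated. An input or gate is *paid* if at least $Z/2$ members of $\tilde{\mathcal F}$ have one of its fresh variables at the root.

**Lemma 9.** *An unpaid input is intact. The output of an unpaid AND gate is intact if at least one of $L,R$ is intact. The output of an unpaid OR gate is intact if both are.*

*Proof.* In an unpaid input, more than half of the stumps are not tiled. These are isolated because the stumps have distinct variables.

Now consider a gate. We first find, for each of its pairs $\sigma=(\alpha,\beta)$, an index $i(\sigma)$ with the following property:

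> $(\ast)$ Let $\sigma'$ be any pair of the gate. If the left children of $v_{i(\sigma)}$ in $W_\sigma$ and $W_{\sigma'}$ are compatible, and so are the right children, then $\sigma'=\sigma$.

For an OR gate, $L_{i+\alpha}$ is isolated for more than half of the indices $i$, and so is $R_{i+\beta}$. Choose an index for which both hold. Compatibility then forces both shifts to agree. For an AND gate the two shifts are equal, so it suffices to choose an index at which the child from the intact bundle is isolated.

Call $\sigma$ *spoiled* if some node on the path from the root to $v_{i(\sigma)}$, endpoints included, has a tiled subtree in $W_\sigma$.

Suppose $\sigma$ is not spoiled. Then $W_\sigma$ is not tiled. If it is compatible with $W_{\sigma'}$, the second alternative in the definition of compatibility must apply at every node of the path. So the corresponding children of $v_{i(\sigma)}$ are compatible, and $(\ast)$ gives $\sigma'=\sigma$. Thus $W_\sigma$ is isolated.

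Suppose $\sigma$ is spoiled. Fix a tiling of a subtree that witnesses this, and let $f_\sigma\in\tilde{\mathcal F}$ be the tile containing $v_{i(\sigma)}$. Its root is a skeleton node. We claim that $\sigma\mapsto f_\sigma$ is injective. If $f_\sigma=f_{\sigma'}$, then the two tiles are rooted at the same node, since the skeleton variables are distinct. The subtrees of $W_\sigma$ and $W_{\sigma'}$ at this node have tilings with the same top tile. Both children of $v_{i(\sigma)}$ are nodes of this tile, possibly leaves, so (2) and $(\ast)$ give $\sigma'=\sigma$.

Since the gate is unpaid, fewer than $Z/2$ pairs are spoiled. $\square$

Note that Lemma 9 assumes and concludes the same fraction of isolated members, so nothing is lost when gates are composed.

**Label cover.** An instance consists of a bipartite graph, a set of labels for each vertex, and, for each edge $e=(u,v)$, a map $\pi_e$ from the labels of $u$ to those of $v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies. We use the standard instances obtained by applying Raz's parallel repetition theorem to Feige's clause–variable game for 3SAT-5.

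**Theorem 10** ([9, 16]). *There is a constant $\gamma\in(0,1]$ such that, for any $\ell\ge1$, a SAT formula of size $n_0$ can be converted in time $n_0^{O(\ell)}$ into a label cover instance with at least $n_0^\ell$ edges. Left vertices have degree $3^\ell$ and $7^\ell$ labels. Right vertices have degree $5^\ell$ and $2^\ell$ labels. The value is $1$ if the formula is satisfiable, and at most $2^{-\gamma\ell}$ otherwise.*

*Proof of Theorem 7.* We first balance the instance. Make $3^\ell$ copies of each left vertex and $5^\ell$ copies of each right vertex, and replace each edge by all edges between the copies of its endpoints. This preserves the value, since a labeling of the copies gives a labeling of the original graph by choosing a random copy of each vertex. Now each side has $\nu\ge n_0^\ell$ vertices, all of degree $15^\ell$, and the edge set $E$ has size $15^\ell\nu$. Set
$$q=64^\ell,\qquad Z=q^2,\qquad K=3\nu Z,\qquad \rho=2^{\gamma\ell/2}/34.$$

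*The targets.* Create an input $I_{u,a}$ for every vertex $u$, on either side, and every label $a$ of $u$. For each edge $e=(u,v)$, build the formula
$$\bigvee_{a}\big(I_{u,a}\wedge I_{v,\pi_e(a)}\big).$$
Repeat terms until there are $8^\ell$ AND gates, and combine them by a complete binary tree of OR gates with $3\ell$ levels. Inputs are shared among edges, but every gate has its own skeleton. The targets are the trees output by the top gates of all the edges.

A path in a target passes through distinct gates and then one stump, so it repeats no variable. The depth is
$$(3\ell+1)(12\ell+1)+1\le53\ell^2.$$
The construction has size, and takes time, $n_0^{O(\ell)}2^{O(\ell^2)}$.

*If the value is $1$, then $\mathrm{OPT}\le K$.* Take a labeling that satisfies every edge, and include the $2\nu Z$ stumps of the corresponding inputs. Each edge then has an AND gate whose two inputs are tiled. Apply Lemma 8 to this gate and to the $3\ell$ OR gates above it. Over all edges, the number of metafeatures added is at most
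$$15^\ell\nu(1+3\ell q)\le16^\ell\cdot4^\ell\cdot q\nu=\nu Z.$$

*If $\mathrm{OPT}\le\rho K$, then the value exceeds $2^{-\gamma\ell}$.* Let $\tilde{\mathcal F}$ be a solution of size at most $\rho K$. The fresh variables of different inputs and gates are disjoint, so at most $6\rho\nu$ inputs and gates are paid.

Discard each edge that has a paid gate. Since $24\rho\le15^\ell$, this discards at most $|E|/4$ edges. At most $\nu/4$ vertices have more than $24\rho$ paid inputs. Discard the edges incident to them, which are at most $|E|/4$ more.

For each remaining edge $e=(u,v)$, there is a label $a$ such that both $I_{u,a}$ and $I_{v,\pi_e(a)}$ are paid. Otherwise, by Lemma 9, every AND gate of $e$ would have an intact output, and then so would every OR gate. Some target would then be untiled.

Give each vertex a uniformly random label among its paid inputs, or any label if it has none. Each remaining edge is satisfied with probability at least $(24\rho)^{-2}$. Hence the value is at least
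$$\frac1{2(24\rho)^2}=\frac{1156}{1152}\,2^{-\gamma\ell}>2^{-\gamma\ell}.$$

*Parameters.* For the first statement, take $\ell=\lfloor\sqrt{d/53}\rfloor$. The reduction runs in polynomial time and $\rho=2^{\Omega(\sqrt d)}$. For the second, take $\ell=\lceil\log n_0\rceil$. The reduction runs in quasi-polynomial time and $\log n=O(\ell^2)$, so $\rho=2^{\Omega(\sqrt{\log n})}$. Moreover $N\ge\nu\ge n_0^\ell$, so the depth is $O(\log N)$. $\square$

The hard targets also arise from legal training data in the lifelong model. That model requires each target to be the result of top-down learning on its training set, using a given gain function.

**Corollary 11.** *Fix a sufficiently large $d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time lifelong learner for the decision tree model of [3] can guarantee, with probability at least $1/2$, a final representation $\tilde{\mathcal F}$ of size at most $2^{c\sqrt d}K$ with all targets in $\mathbb{DT}(\tilde{\mathcal F})$. This holds even if the learner evaluates every feature of every example.*

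*Proof.* In our construction each variable occurs in only one layer. Number the variables in order of layer, and use the gain function that prefers the lowest-numbered variable that is not constant on the current examples. Label left leaves $-$ and right leaves $+$. For each leaf of a target, include one example that follows the path to that leaf and is zero on all other variables.

The examples reaching an internal node carry both labels. The node's own variable is not constant on them, and any other non-constant variable lies deeper in its subtree. So top-down learning produces exactly the target. We can now run the learner with parameter $K$, cutting it off at its polynomial time bound, and check its output by dynamic programming. This distinguishes the two cases of Theorem 7. $\square$

Finally, we show that exact recovery is hard even for very short lists.

**Theorem 12.** *There is an $\epsilon>0$ such that approximating $\mathrm{OPT}$ within $1+\epsilon$ is NP-hard for decision lists of depth three.*

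*Proof.* We write lists as words, always continuing to the right. Given a graph $(V,E)$ whose smallest vertex cover has size $\tau$, use one variable for each vertex. For each edge $uv$, take fresh variables $x,y,z$ and the four targets
$$xyz,\qquad uyz,\qquad xyv,\qquad uyv.$$
We claim that $\mathrm{OPT}=3|E|+\tau$. For the upper bound, take the stumps of a smallest vertex cover. For each edge, add $\{xy,uy,z\}$ if $v$ is in the cover, and $\{x,yz,yv\}$ otherwise.

For the lower bound, every tile is either a vertex stump or contains fresh variables of exactly one edge. The vectors that count $x,y,z$ in the four targets span $\mathbb R^3$, so each edge needs at least three metafeatures of its own. If neither $u$ nor $v$ is available as a stump, then the tile containing $y$ must also contain whichever of $u,v$ occur in the target. In that case the edge needs four. So a solution with vertex stumps $U$ has size at least $3|E|+|U|$ plus the number of edges missed by $U$. This is at least $3|E|+\tau$.

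On cubic graphs, it is NP-hard to approximate $\tau$ within some constant greater than one [2]. Since $\tau\ge|E|/3$ on these graphs, the theorem follows. $\square$

## 5 Discussion and Open Problems

Using the shared structure of decision trees is much easier than identifying it. The protocol of [3] learns feature-efficiently from $Kd$ stored trees, while efficiently finding metafeatures that actually compose into the targets requires $2^{\tilde\Theta(\sqrt d)}K$ of them in the worst case. The use of a more flexible representation in [3] is therefore essential to its small size. For lists, recovery costs at most a logarithmic factor.

Several questions remain. Our bounds for trees differ by a factor of $\sqrt{\log d}$ in the exponent, and we suspect that the lower bound is the correct one. Our tree algorithm runs in polynomial time only for fixed $d$, and it would be useful to achieve the same ratio in polynomial time at every depth. For lists, the best ratio lies between a constant and $O(\log d)$. Finally, we do not know whether deep, unbalanced trees are hard to approximate within a polynomial in $n$.
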